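# Sharp Asymptotic Efficiency Loss of Sequential Token Auctions in Large Cooperative Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When relaying is paid for with tokens, each user alternates between selling and bidding, and a token is worth only what it will buy later. We study this game in the mean-field setting, with statistically identical users whose private values are independent, bounded, and have a continuous positive density. A user enters with $m$ tokens and leaves with probability $\epsilon$ per stage. A stationary equilibrium always exists. As $\epsilon\to0$ with $m\epsilon\to\infty$, every stationary equilibrium falls short of the centralized optimum by $(C+o(1))\epsilon^{2/3}$ per user and stage. The constant $C$ is explicit and involves the first zero of the Airy function. In the same limit we identify the equilibrium bids and the price level, and show that normalized balances follow a squared Airy law, whatever the value distribution. Among auctions that charge a weighted average of the two highest bids, the first-price auction has the strictly smallest asymptotic loss.

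## I. INTRODUCTION

Cooperative relaying requires users with strong channels to assist users with weak ones. Mukherjee and Kwon [1] proposed auction-theoretic cooperative partner selection (ACOPS), in which a helper sells its spare rate for tokens that it can spend when its own channel fades. They analyze a single stage, where tokens are treated as money. In [1, Sec. VI-A] they leave open the sequential game, in which users change roles, budgets carry over, the number of rivals is unknown, and users enter and exit. Since tokens have no outside use, it is this game that determines whether they have value, how users should bid, and how much is lost relative to a central scheduler.

Equilibria are known for several related systems. Scrip systems with a fixed price are analyzed in [2], and mean-field auctions with real money in [3], [4]. Xia, Shakkottai, and Subramanian [5] allow role switching and exit, and construct equilibria with a single posted price. The closest model is the karma economy of Elokda *et al.* [6], who establish a stationary equilibrium and observe its efficiency numerically. Approximate equilibria of karma auctions are obtained in [7].

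Rates of convergence to efficiency are known when there is no seller to be paid. Artificial currencies give approximate equilibria in [8]. With discount factor $1-\epsilon$ and densities bounded above and below, a planner who knows the value distributions can achieve a loss of order $\epsilon$ [9], [10]. Csóka [11] gives guarantees for every equilibrium of a finite-horizon first-price auction in which credits are burned. To our knowledge, no earlier work determines the leading term of the equilibrium loss of an auction whose tokens circulate among the users.

Several of our tools have precedents. Bid shading by a budget multiplier appears in [4], [7], and [11] also bounds all equilibria through a single deviation. Cube-root laws arise in single-agent cash management [12] and in queue pricing [13]. The squared Airy density is the stationary law of the Ferrari–Spohn diffusion [14], and our test-function argument follows the idea of Donsker and Varadhan [15]. The difficulty here is that prices, incomes, and the value of a token are all endogenous, and nothing is known in advance about their regularity.

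For the symmetric mean-field model of Section II, our contributions are as follows:

- We prove that a stationary equilibrium exists for every exit probability $\epsilon$ and endowment $m$.
- For $\epsilon\to0$ and $m\epsilon\to\infty$, we determine the leading term of the loss, the limiting bids, and the limiting law of balances in *every* stationary equilibrium.
- In that regime, we show that the first-price rule is strictly more efficient than the second-price rule of [1] and than every other weighted average of the two.

Section II gives the model and Section III the auction-theoretic background. Section IV states the main results, and Section V proves the limit theorem. Sections VI and VII contain a discussion and an example, and Section VIII concludes.

*Notation*: $E[\cdot]$ denotes expectation. The largest zero of the Airy function $\mathrm{Ai}$ is $-a$, where $a=2.3381\ldots$. We set $\chi(z)=\mathrm{Ai}(z-a)/\mathrm{Ai}'(-a)$ for $z\ge0$ and $\chi(z)=0$ for $z<0$. Then $\chi^2$ is a probability density [19].

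## II. COOPERATIVE SYSTEM MODEL

The network consists of a continuum of anonymous users who are regrouped at every stage. We make four assumptions.

**(A1)** In each stage, independently of its past, a user is a helper with probability $h>0$, a bidder with probability $s=hE[N]$, and idle otherwise. A helper meets $N\ge2$ bidders drawn independently from the population. The number $N$ may be random, with $E[N^2]<\infty$, and bidders do not observe it.

**(A2)** Each bidder privately observes a fresh, independent value $X\in[0,1]$ with distribution function $F$. The density $f$ is continuous on $[0,1]$ and positive on $(0,1)$. Helping costs nothing.

**(A3)** Balances are private nonnegative integers, and a bid is an integer between zero and the bidder's balance. The highest bid wins, with ties broken uniformly. The winner pays the helper
$$\lfloor \alpha b_{(1)}+(1-\alpha)b_{(2)}+\zeta\rfloor$$
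tokens, where $b_{(1)}\ge b_{(2)}$ are the two highest bids and $\alpha\in[0,1]$ is fixed. The variable $\zeta$ is independent and uniform on $[0,1)$, so the rounding is unbiased.

**(A4)** After each stage a user leaves with probability $\epsilon\in(0,1)$, forfeits its tokens, and is replaced by a newcomer holding $m$ tokens. Each user maximizes the expected sum of the values it wins during its stay.

The second-price auction is $\alpha=0$ and the first-price auction is $\alpha=1$. If $X$ is the probability that cooperation averts an outage, then (A4) says that a user minimizes its expected number of outages, which is the objective proposed in [1].

## III. AUCTION-THEORETIC BACKGROUND

### A. The Sequential Auction as a Game

A stationary strategy maps a balance and a value to a possibly random bid. Together with a law $\mu$ of balances, it determines the distribution function $B$ of a typical bid. The pair is a *stationary equilibrium* if two conditions hold:

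1. The strategy is optimal for a newcomer, among all strategies, when all other bids are independent draws from $B$.
2. The law $\mu$ has mean $m$ and is preserved by one stage of play followed by exit and entry.

*Theorem 1*: Under (A1)–(A4), a stationary equilibrium exists for every $\epsilon\in(0,1)$ and every integer $m\ge1$.

*Proof*: See the Appendix. ∎

Let $W$ be the equilibrium value won per user and stage. By stationarity, $\mu$ is the law of a newcomer's balance at an independent geometric age. A newcomer's expected lifetime payoff is therefore $W/\epsilon$.

### B. Ranks and the Single-Stage Benchmark

Give a bid of $b$ tokens a *rank* $u$, uniform on $[B(b-1),B(b)]$. The highest rank wins. A typical bidder's rank is uniform on $[0,1]$, and its bid is $\beta(u)=\min\{b:B(b)\ge u\}$. The highest rival rank has distribution function
$$q(u)=E[Nu^{N-1}]/E[N].$$
This is an increasing bijection of $[0,1]$ with Lipschitz constant $L=q'(1)$.

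Write $x(u)=F^{-1}(u)$. A central scheduler that always serves the highest value achieves
$$W^*=s\int_0^1x(u)q(u)\,du .$$
For a bounded variable $X'$ with distribution function $H$, coupled in any way with a uniform $u$, the rearrangement inequality gives
$$E[X'q(u)]\le\int_0^1H^{-1}(u)q(u)\,du. \tag{1}$$
For $H=F$, equality forces $u=F(X')$. In particular, $W\le W^*$.

In the single-stage auction with real money, a bidder of value $x(u)$ pays $t^*(u)=\int_0^u x\,dq$ on average, and a bidder of value $y$ has surplus $\pi^*(y)=\int_0^y q(F(v))\,dv$ [16], [17]. The equilibrium bid $\beta^*$ solves
$$\alpha q(u)\beta^*(u)+(1-\alpha)\int_0^u\beta^*\,dq=t^*(u). \tag{2}$$
Thus $\beta^*=x$ if $\alpha=0$, and $\beta^*(u)=q(u)^{-1/\alpha}\int_0^u x\,d(q^{1/\alpha})$ otherwise. This function is continuous, strictly increasing, and at most 1.

Up to null sets, (2) has no other bounded solution. Indeed, let $S(u)$ be the integral over $[0,u]$ of the difference of two solutions against $dq$. Then $\alpha q\,dS+(1-\alpha)S\,dq=0$. Hence $S=0$ if $\alpha=0$. Otherwise $Sq^{(1-\alpha)/\alpha}$ is constant, and therefore zero.

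Let $R^*_\alpha$ be the price in this single-stage equilibrium. Table I defines the parameters used below.

**TABLE I. Summary of Parameters**

| Parameter | Definition | Meaning |
|---|---|---|
| $\sigma^2$ | $2hE[(R^*_\alpha)^2]$ | Variance of a user's net income |
| $\kappa$ | $s\int_0^1y^2f(y)^2q'(F(y))\,dy$ | Sensitivity of spending to bid shading |
| $M$ | $\big(\sigma^4/(2\kappa\epsilon)\big)^{1/3}$ | Scale of balances, in units of value |
| $\theta$ | $\epsilon M=\sigma^4/(2\kappa M^2)$ | Scale of the loss |

## IV. EQUILIBRIUM EFFICIENCY

*Theorem 2*: Assume (A1)–(A4), with $F$, $h$, $\alpha$, and the law of $N$ fixed. Consider any sequence of stationary equilibria with $\epsilon\to0$ and $m\epsilon\to\infty$.

(i) The loss satisfies
$$W^*-W=(1+o(1))\,\frac a3\left(\frac{\sigma^4}{2\kappa}\right)^{1/3}\epsilon^{2/3}.$$

(ii) A typical balance divided by $m$ converges in law to $3Z/(2a)$, where $Z$ has density $\chi^2$.

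(iii) Let $\lambda^*=2aM/(3m)$. The token bid $b$ and value $X$ of a typical bidder satisfy $\lambda^*b-\beta^*(F(X))\to0$ in probability.

*Proof*: See Section V. ∎

The mechanism behind the result is a tradeoff. A large balance is likely to be wasted at exit, while a small balance forces its owner to distort its bids. The price level adjusts until these two costs are of the same order.

*Theorem 3*: In the regime of Theorem 2, compare any equilibria under a weight $\alpha<1$ with any equilibria under the first-price rule, for the same $\epsilon$. The ratio of their losses tends to
$$\left(\frac{E[(R^*_\alpha)^2]}{E[(R^*_1)^2]}\right)^{2/3}>1 .$$

*Proof*: The limit follows from Theorem 2(i), since $\kappa$ does not depend on $\alpha$. Given the highest rank $u$, the second-highest rank has distribution function $q(\cdot)/q(u)$. By (2), $E[R^*_\alpha\mid u]=t^*(u)/q(u)=R_1^*$. For $\alpha<1$ the conditional variance is positive, because $\beta^*$ is strictly increasing. This is the classical mean-preserving spread argument [16]. ∎

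## V. PROOF OF THE LIMIT THEOREM

We first identify the value of a token. We then bound a user's costs from above by one deviation, and from below by stationarity. Finally, we convert individual costs into social loss. Throughout, $\epsilon$ is small and limits are taken along the given sequence.

### A. Two Basic Estimates

Fix an equilibrium, an exchange rate $\lambda\in(0,1]$, and a cap $K\ge3$. From now on, bids $b$ and balances $w$ are *real*, meaning token amounts multiplied by $\lambda$. The function $\beta$ remains in tokens.

The *capped price* is computed as in (A3), with the same $\zeta$, after each real bid is replaced by its minimum with $K$. The cap is an accounting device and does not change the winner. Let $Y$ be the highest real bid if $\alpha>0$, and the second-highest if $\alpha=0$. The capped price is at most $K+1$ and at most the true price, which is at most $Y$. The two prices agree when $Y\le K$.

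Let $Q(b)$ and $T(b)$ be the winning probability and expected capped payment of bid $b$. With $\hat\beta=\min(\lambda\beta,K)$, the expected capped payment at rank $u$ and the capped income per stage are
$$t(u)=\alpha q(u)\hat\beta(u)+(1-\alpha)\int_0^u\hat\beta\,dq,\qquad I=s\int_0^1t(u)\,du.$$
For $0\le y\le K-\lambda$, define
$$\pi(y)=\max_b\,[\,yQ(b)-T(b)\,].$$
This function is convex, has slopes in $[0,1]$, and vanishes at zero.

*Lemma 1*: (a) The maximum is attained at some $b\le y+\lambda$, so $\pi(y)$ does not depend on the cap. (b) For every $u\in(0,1)$, we have $\pi(y)\ge yq(u)-t(u)-2\lambda$.

*Proof*: (a) Let $b_0$ be the smallest bid that is at least $y$. Raising the bid above $b_0$ lowers no price. It adds only wins whose mean capped price is at least $y$.

(b) Let $b=\lambda\beta(u)$, and compare with bidding $b$ at rank $u$.

If $y\ge b+\lambda$, bid $b+\lambda$. All former wins remain, at a mean price at most $\lambda$ higher, and new wins cost at most $y$.

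If $y<b+\lambda$ and $b>0$, bid $b-\lambda$. No wins are added and no price rises. Each lost win had mean capped price at least $\min(b-\lambda,K)\ge y-2\lambda$.

If $b=0$ and $y<\lambda$, use $\pi\ge0$. ∎

For a distribution function $H$ on $[0,2]$, Lemma 1 gives
$$\Gamma(H):=s\int_0^1\big[\pi(H^{-1}(u))-H^{-1}(u)q(u)+t(u)\big]du\ \ge\ -2\lambda. \tag{3}$$
Note that
$$sE[\pi(X)]+I=W^*+\Gamma(F). \tag{4}$$

A *rule* is a possibly random map from values to bids. We write $r$ for its expected value won in one stage, and $\xi$ for its capped net income in that stage. Both include the draw of the user's role.

*Lemma 2*: Let $\Phi$ be bounded and nondecreasing on $[0,\infty)$. Suppose that each balance $w$ admits a rule with bids at most $\min(w,K)$ such that
$$r+(1-\epsilon)E[\Phi(w+\xi)-\Phi(w)]-\epsilon\Phi(w)\ge c .$$
Then $W\ge c+\epsilon\Phi(\lambda m)$.

*Proof*: Let a newcomer follow these rules. Its true net income is at least $\xi$, so its successive balances satisfy $E[\Phi(w_n)]\le E[r_n]-c+(1-\epsilon)E[\Phi(w_{n+1})]$. Iterating shows that its lifetime payoff is at least $c/\epsilon+\Phi(\lambda m)$. In equilibrium this payoff is at most $W/\epsilon$. ∎

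### B. The Value of a Token

*Proposition 1*: We have $W\to W^*$. Moreover, there are rates $\lambda\to0$ for which $\lambda\beta\to\beta^*$ pointwise on $(0,1)$ and $\pi\to\pi^*$ uniformly on $[0,2]$.

*Proof*: Since $W^*<sE[X]$, we can fix $u_0<1$ with $2c:=sq(u_0)E[X]-W^*>0$. Start with the rate $\lambda_0=1/(\beta(u_0)+1)$ and the cap $k=3/c$.

The real bid 1 wins with probability at least $q(u_0)$, and a newcomer can afford it for $\lfloor\lambda_0m\rfloor$ stages. Hence
$$W^*\ge W\ge\big(1-e^{-\epsilon\lfloor\lambda_0m\rfloor}\big)(W^*+2c).$$
So $\epsilon\lambda_0m$ is bounded, and $\lambda_0\to0$. The two highest ranks exceed $u_0$ with probability at least $(1-u_0)^2$, and both real bids are then at least $1-\lambda_0$. Thus $I\ge c_1$ for a constant $c_1>0$.

Let $V$ be the largest $r$ among rules with bids at most $k$ and $E[\xi]\ge0$. Fix $\eta\in(0,1)$, and modify an optimal rule by bidding zero with probability $\eta$. The modified rule has $r\ge V-\eta$. Both this rule and the zero bid have $E[\xi]\ge\eta c_1$ and $|\xi|\le k+1$. For a small constant $\gamma>0$, both therefore satisfy
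$$E[e^{-\gamma\xi}]\le1-\gamma\eta c_1/2.$$
Use the modified rule when $w\ge k$, and bid zero otherwise. Take $\Phi(w)=-Ae^{-\gamma w}$. Its expected increment is nonnegative everywhere, and for a large constant $A$ it is at least 2 when $w<k$. Lemma 2 gives $W\ge V-\eta-\epsilon A$. Since $\eta$ is arbitrary, $V\le W+o(1)$.

The zero bid satisfies the constraint strictly, so Lagrangian duality gives
$$V=\min_{\ell\ge0}\Big\{sE\big[\max_{b\le k}\big(XQ(b)-\ell T(b)\big)\big]+\ell I\Big\}.$$
The expression in braces is at least $\ell c_1$, and at least $W^*+2c-\ell$. A minimizer $\ell$ therefore lies in $[c,1/c_1]$ for small $\epsilon$.

Pass to the rate $\lambda=\ell\lambda_0\to0$ and the bounded cap $\ell k\ge3$. By Lemma 1(a) and (4), $V=W^*+\Gamma(F)$. Hence
$$-2\lambda\le\Gamma(F)\le W-W^*+o(1).$$
It follows that $W\to W^*$ and $\Gamma(F)\to0$. The integrand of $\Gamma(F)$ is at least $-2\lambda$, so it tends to zero in $L^1$.

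Every subsequence has a further subsequence along which $\pi$ converges uniformly on $[0,2]$ and the monotone functions $\hat\beta$ and $t$ converge pointwise. The limits satisfy $\pi_\infty(y)\ge yq(u)-t_\infty(u)$, with equality at $y=x(u)$ for almost every $u$. Thus $q(F(y))$ is a subgradient of $\pi_\infty$ on a dense subset of $[0,1]$. Since $\pi_\infty(0)=0$ and its slopes are at most 1, we get $\pi_\infty=\pi^*$ on $[0,2]$. It follows that $t_\infty=t^*$ almost everywhere.

By uniqueness in (2), the limit of $\hat\beta$ is $\beta^*$ almost everywhere. By monotonicity and continuity, this holds on all of $(0,1)$. Since $\beta^*\le1$ and the cap is at least 3, $\lambda\beta\to\beta^*$. ∎

For $\ell\in[1/2,2]$, define
$$\Pi(\ell)=s\ell E[\pi(X/\ell)]+\ell I.$$
Every rule satisfies $r+\ell E[\xi]\le\Pi(\ell)$. Equality holds for *rule $\ell$*, which places the smallest maximizing bid for the value $X/\ell$. By Lemma 1, its bids are at most 3.

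*Proposition 2*: The rates in Proposition 1, and caps $K\to\infty$, can be chosen so that $K\le\log(1/\epsilon)$, $K^2\Pr(Y>3)\to0$, and the following hold.

(a) $\Pi'$ is absolutely continuous, $\Pi'(1)=0$, and $\Pi''$ is bounded below by a positive constant. Moreover, $\Pi''(\ell)\to\kappa$ as $\epsilon\to0$ and $\ell\to1$ jointly.

(b) Under rule $\ell$, $E[\xi]=\Pi'(\ell)$ and $E[\xi^2]$ is uniformly bounded. In the same joint limit, $E[\xi^2]\to\sigma^2$.

*Proof*: By Proposition 1, $\Pr(Y>2)\to0$. Let $K\to\infty$ so slowly that $K=o(\log(1/\epsilon))$ and $K^2\Pr(Y>2)\to0$. The first two moments of the capped price then converge to those of $R^*_\alpha$. Also, $\pi\to\pi^*$ on every bounded interval, because its slopes beyond 2 tend to 1.

Let $\tau(y)=y\pi'(y)-\pi(y)$, using right derivatives. Except at finitely many points, this is the payment of the maximizing bid. Since $\pi$ is convex and $\pi^*$ is continuously differentiable, $\tau$ converges locally uniformly to $t^*\circ F$. Differentiation gives
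$$\Pi'(\ell)=I-sE[\tau(X/\ell)]=I-s\int\big(1-F(\ell y)\big)\,d\tau(y).$$
This is $E[\xi]$ under rule $\ell$. Hence
$$\Pi''(\ell)=s\int_{[0,1/\ell]}yf(\ell y)\,d\tau(y).$$
The measures $d\tau$ converge weakly to the atomless measure $yf(y)q'(F(y))\,dy$ on $[0,1]$. Therefore $\Pi''$ converges uniformly to a continuous positive function whose value at 1 is $\kappa$.

Both $I$ and $sE[\tau(X)]$ tend to $s\int_0^1t^*\,du$, so $\Pi'(1)\to0$. Thus $\Pi'(\ell_0)=0$ for some $\ell_0\to1$. Multiplying the rate and the cap by $\ell_0$ preserves all these limits and gives (a).

The winning probability of a maximizing bid at $y$ is a slope of $\pi$ at $y$. In the joint limit, the winning probability under rule $\ell$ therefore tends to $q(F(X))$. Since $\lambda\beta\to\beta^*$, the bid tends to $\beta^*(F(X))$. Bounded convergence for payments, together with the moment convergence for income, gives (b). ∎

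We keep this rate and cap for the rest of the proof. Set
$$c_0=\sigma^2/\kappa,\qquad z=w/M,\qquad\rho=\Pi(1)-W.$$
For a typical user in equilibrium, $E[\xi]=0$, because each capped price is paid once and received once. Hence $\rho\ge0$.

### C. An Upper Bound from One Deviation

*Proposition 3*: $\rho/\theta+\lambda m/M\le a+o(1)$.

*Proof*: On $(0,\infty)$, the function $g_0=\chi'/\chi$ satisfies $g_0'+g_0^2=z-a$. Also $g_0\sim1/z$ at zero and $g_0\sim-\sqrt z$ at infinity [19]. Fix $\eta>0$ and put
$$g=g_0+\eta p,\qquad p(z)=z^{-3/2}-z.$$
The function $p'+2g_0p$ tends to $+\infty$ at both ends of $(0,\infty)$. So it is at least $-C_0$ for an absolute constant $C_0$, and
$$g'+g^2\ge z-a-C_0\eta. \tag{5}$$
Other constants in this proof may depend on $\eta$. We also have
$$\begin{aligned}g&\sim\eta z^{-3/2},& g'&=O(z^{-5/2})&&(z\to0),\\ g&\sim-\eta z,& g'&=O(z)&&(z\to\infty).\end{aligned}\tag{6}$$

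Fix a constant $\Lambda\ge2$ with $\Lambda I\ge\Pi(1)+1$. This is possible because $I$ and $\Pi(1)$ have positive finite limits. Let $\ell(w)$ be the projection of $1+c_0g(w/M)/M$ onto $[0,\Lambda]$, and set
$$\Phi(w)=\int_0^w\ell(v)\,dv.$$
Call $z$ *free* if $0<\ell(Mz)<\Lambda$. By (6), there are constants $c,C>0$ such that $\ell=\Lambda$ for $z\le cM^{-2/3}$ and $\ell=0$ for $z\ge CM$. In particular, $\Phi$ is nondecreasing and $\sup\Phi=O(M^2)$.

Integrating $\min(\Lambda M,c_0g^+)$ over $z$ gives $\Phi(w)\le w+O(M^{1/3})$. Thus, uniformly in $w$,
$$\epsilon\Phi(w)=o(1),\qquad\epsilon\Phi(w)\le\theta z+o(\theta). \tag{7}$$
Since $g$ is bounded below on $(0,2a]$, we also have $\Phi(w)\ge w-O(1)$ for $w\le2aM$.

The deviating user bids zero when $w<3$. Otherwise it uses rule $\bar\ell$, where $\bar\ell$ is the projection of $\ell(w)$ onto $[1/2,2]$. We claim that, uniformly in $w$,
$$J(w):=r+E[\Phi(w+\xi)-\Phi(w)]-\Pi(1)\ge\epsilon\Phi(w)-(a+C_0\eta+o(1))\theta. \tag{8}$$

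For $w<3$, the function $\Phi$ has slope $\Lambda$ on $[0,K+4]$. Hence $J\ge1$, and (8) follows from (7).

For $w\ge3$, write $J=J_1+J_2$, where
$$J_1=\Pi(\bar\ell)+(\ell(w)-\bar\ell)\Pi'(\bar\ell)-\Pi(1),\qquad J_2=E\int_0^\xi[\ell(w+v)-\ell(w)]\,dv .$$
By Proposition 2(a), $J_1\ge c_2(\ell(w)-1)^2$ for a constant $c_2>0$. By Proposition 2(b), $|J_2|$ is at most a constant times $M^{-2}\sup|g'|$, where the supremum is over free points within $(K+1)/M$ of $z$. There are three cases.

1. *The point $z$ is not free.* Then $J_1\ge c_2$. At all free points $|g'|=O(M^{5/3})$, so $J_2=o(1)$. Now (7) gives (8).

2. *The point $z$ is free and lies outside $[1/z_0,z_0]$, where $z_0$ is a large constant.* Since $K/M=o(M^{-2/3})$, the points in the supremum are within a factor 2 of $z$. By (6), we can fix $z_0$ so large that $|J_2|\le J_1/2$ and $J_1/2\ge\theta z$. Again (7) gives (8).

3. *The point $z$ lies in $[1/z_0,z_0]$.* Proposition 2 gives, uniformly,
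$$J=\frac{\kappa c_0^2g^2}{2M^2}+\frac{\sigma^2c_0g'}{2M^2}+o(\theta)=\theta\,(g^2+g'+o(1)).$$
Then (5) and (7) give (8).

The expected increment of $\Phi$ is bounded, so multiplying it by $1-\epsilon$ changes (8) by $O(\epsilon)=o(\theta)$. Lemma 2 and the lower bound on $\Phi$ now yield
$$\rho/\theta+\min(\lambda m/M,\,2a)\le a+C_0\eta+o(1).$$
Since $\rho\ge0$, the minimum equals $\lambda m/M$ when $\eta$ and $\epsilon$ are small. Letting $\eta\downarrow0$ completes the proof. ∎

In particular, because $m\epsilon\to\infty$,
$$\rho=O(\theta),\qquad\lambda=O(M/m)=O\big(\theta/(m\epsilon)\big)=o(\theta). \tag{9}$$

### D. A Lower Bound from Stationarity

From here on, $w,X,b,u,\xi$ refer to a typical user in equilibrium. Let $g$ be any smooth function of compact support on $\mathbb R$. Set $\ell=1+c_0g(z)/M$ and $\tilde X=X/\ell$, and define
$$D(g)=sE\big[\ell\,\big(\pi(\tilde X)-\tilde XQ(b)+T(b)\big)\big].$$
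The integrand is nonnegative by the definition of $\pi$.

*Proposition 4*: $D(g)=\rho+\theta E[g(z)^2+g'(z)]+o(\theta)$.

*Proof*: We first bound the frequency of large prices. Let $I_3$ be the income computed with cap 3. By Lemma 1(a), both caps give the same $\pi$ on $[0,1]$. The argument for $\rho\ge0$ therefore also gives $W\le sE[\pi(X)]+I_3$, that is, $I-I_3\le\rho$. On the other hand, $I-I_3$ is at least a positive constant times $(K-3)\Pr(Y>K)$. By (9), $\Pr(Y>K)=o(\theta)$. A user's true and capped net incomes thus differ with probability $o(\theta)$.

Next, since $W\to W^*$, every weak limit of $(X,u)$ attains equality in (1). Hence $u-F(X)\to0$ in probability. Let $\xi^*$ be the net income obtained by replacing the user's rank with $F(X)$, replacing every bid with $\beta^*$ of its rank, and omitting the rounding. Then $\xi^*$ is independent of $w$ and has second moment $\sigma^2$. Moreover, $\xi-\xi^*\to0$ in probability. Since $K^2\Pr(Y>3)\to0$, it follows that $E|\xi^2-(\xi^*)^2|\to0$.

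Let $G$ be an antiderivative of $g$. It is bounded, so by stationarity the expected change of $G(z)$ in one stage, before exit and entry, is $O(\epsilon)$. Replacing the true net income by $\xi$ changes this expectation by $o(\theta)$. Taylor's formula, with remainder $O(K/M^3)$, gives
$$\frac{E[g(z)\xi]}{M}+\frac{\sigma^2E[g'(z)]}{2M^2}=o(\theta). \tag{10}$$
Finally, $X$ is independent of $w$ and $E[\xi]=0$, so
$$D(g)=E[\Pi(\ell)]-W-E[\ell\xi]=\rho+E[\Pi(\ell)-\Pi(1)]-\frac{c_0}{M}E[g(z)\xi].$$
Proposition 2(a) and (10) give the result. ∎

We use two standard facts.

**(F1)** Suppose that a probability law $\nu$ on $\mathbb R$ satisfies $(\int g'\,d\nu)^2\le4A\int g^2\,d\nu$ for all smooth $g$ of compact support. Then $\nu$ has an absolutely continuous density with Fisher information at most $4A$ [18, Theorem 4.2]. Equivalently, the density is $\psi^2$ with $\psi\in H^1(\mathbb R)$ and $\int(\psi')^2\le A$.

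**(F2)** If $\psi\in H^1(\mathbb R)$ vanishes on $(-\infty,0]$ and $\int\psi^2=1$, then $\int[(\psi')^2+z\psi^2]\ge a$, with equality exactly for $\psi=\pm\chi$. This is the variational principle for the lowest Dirichlet eigenvalue of the Airy operator [19].

Applying (F2) to the dilations $\sqrt c\,\chi(cz)$ and differentiating at $c=1$ gives $\int(\chi')^2=a/3$ and $\int z\chi^2=2a/3$.

*Proposition 5*: The variable $z$ converges in law to the density $\chi^2$. Moreover, $\rho/\theta\to a/3$ and $\lambda m/M\to2a/3$.

*Proof*: By Proposition 3, $E[z]=\lambda m/M$ and $\rho/\theta$ are bounded. Take any subsequence along which they tend to $m_\infty$ and $\rho_\infty$ and the law of $z$ tends to $\nu$. Since $D(g)\ge0$, Proposition 4 gives
$$\rho_\infty+\int(g^2+g')\,d\nu\ge0.$$
Optimizing over scalar multiples of $g$ yields the hypothesis of (F1) with $A=\rho_\infty$. Balances are nonnegative, so $\psi$ vanishes on $(-\infty,0]$. By (F2), Fatou's lemma, and Proposition 3,
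$$a\le\int(\psi')^2+\int z\psi^2\le\rho_\infty+m_\infty\le a .$$
Hence $\psi^2=\chi^2$, $\rho_\infty=a/3$, and $m_\infty=2a/3$. ∎

This proves Theorem 2(ii). It also shows that $\lambda/\lambda^*\to1$. Together with $\lambda\beta\to\beta^*$ and $u-F(X)\to0$, this proves Theorem 2(iii).

### E. From Individual Cost to Social Loss

By (4), $W^*-W=\rho-\Gamma(F)$. Theorem 2(i) therefore follows from Proposition 5 and the next result.

*Proposition 6*: $\Gamma(F)=o(\theta)$.

*Proof*: The lower bound follows from (3) and (9). For the upper bound, let $\nu$ be the law with density $\chi^2$. Then $\int g_0^2\,d\nu=a/3$ and $\int g_0\,d\nu=\int\chi\chi'=0$.

Given $\eta>0$, choose a smooth $g$ of compact support with $\int(g-g_0)^2d\nu\le\eta^2$. Then $|\int g\,d\nu|\le\eta$. Integration by parts gives $\int g'\,d\nu=-2\int gg_0\,d\nu$. By Propositions 4 and 5,
$$D(g)/\theta\to\int(g-g_0)^2\,d\nu\le\eta^2 .$$

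Let $\tilde F(y)=E[F(\ell y)]$ be the distribution function of $\tilde X$. By (1) and $\ell\ge1/2$,
$$\Gamma(\tilde F)\le sE[\pi(\tilde X)-\tilde XQ(b)+T(b)]\le2D(g). \tag{11}$$
The functions $M(\tilde F-F)$ are uniformly bounded on $[0,2]$. For $y\ne1$ they converge to $c_0yf(y)\int g\,d\nu$, where $f=0$ beyond 1. Hence, with $C$ independent of $\eta$,
$$\int_0^2(\tilde F-F)^2\,dy\le(C\eta^2+o(1))\theta. \tag{12}$$

It remains to pass from $\tilde F$ to $F$. Fubini's theorem gives
$$\Gamma(H)=I+s\int_0^2\int_{H(y)}^1\big(\pi'(y)-q(u)\big)\,du\,dy.$$
Let $H_0=q^{-1}\circ\pi'$ on $[0,2)$ and $H_0(2)=1$. This is a distribution function, and
$$\Gamma(H)-\Gamma(H_0)=s\int_0^2\mathcal B\big(H(y),H_0(y)\big)\,dy,\qquad\mathcal B(v,v_0)=\int_{v_0}^v\big(q(u)-q(v_0)\big)\,du.$$
Since $q$ is increasing and $L$-Lipschitz, $(q(\tilde v)-q(v_0))^2\le2L\,\mathcal B(\tilde v,v_0)$. Consequently,
$$\begin{aligned}\mathcal B(v,v_0)&\le\mathcal B(\tilde v,v_0)+|q(\tilde v)-q(v_0)|\,|v-\tilde v|+\tfrac L2(v-\tilde v)^2\\&\le2\mathcal B(\tilde v,v_0)+L(v-\tilde v)^2.\end{aligned}$$
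Integrating, and using (3) for $H_0$, we obtain
$$\Gamma(F)\le2\Gamma(\tilde F)+2\lambda+sL\int_0^2(\tilde F-F)^2\,dy.$$
By (9), (11), and (12), $\limsup\Gamma(F)/\theta\le(4+sLC)\eta^2$. Since $\eta$ is arbitrary, the proposition follows, and the proof of Theorem 2 is complete. ∎

## VI. DISCUSSION

### A. Bidding and Token Supply

Mukherjee and Kwon compare by simulation a conservative strategy, which bids the smaller of value and budget, with an aggressive one, which bids the whole budget. In the regime of Theorem 2, second-price equilibria are conservative to first order, once values are converted to tokens at the rate $\lambda^*$. Typical bids are of order $m\epsilon^{1/3}$ tokens, while typical balances are of order $m$. The aggressive strategy is therefore not an equilibrium in this regime.

Once $m\epsilon$ is large, issuing more tokens raises prices in proportion and leaves the leading loss unchanged. A user's lifetime loss $(W^*-W)/\epsilon$ is asymptotic to $\lambda^*m/2$, half the real value of its endowment. The designer can still reduce the loss through the payment rule, as Theorem 3 shows.

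### B. Scope

The results concern stationary equilibria of a continuum of identical users, with one helper and one object per auction. They do not cover finite networks, costly relaying, or channels correlated over time. The exponential values of [1] must be truncated to satisfy (A2). The condition $m\epsilon\to\infty$ makes a single token negligible, and we do not claim that it is necessary.

## VII. NUMERICAL EXAMPLE

Let values be uniform on $[0,1]$ and let $N$ be fixed. Then
$$\kappa=\frac{hN(N-1)}{N+1},\quad E[(R_0^*)^2]=\frac{N(N-1)}{(N+1)(N+2)},\quad E[(R_1^*)^2]=\frac{(N-1)^2}{N(N+2)}.$$
By Theorem 2, the loss per auction, $(W^*-W)/h$, is asymptotic to a constant times $(\epsilon/h)^{2/3}$. Table II evaluates this constant from the formula. The ratio between the two formats is $(N^2/(N^2-1))^{2/3}$, so the choice of rule matters most in small groups.

**TABLE II. Asymptotic Loss Constants**

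| $N$ | Second-price | First-price | Ratio |
|---|---|---|---|
| 2 | 0.340 | 0.281 | 1.21 |
| 3 | 0.384 | 0.355 | 1.08 |
| 5 | 0.401 | 0.390 | 1.03 |

## VIII. CONCLUSION

We analyzed the sequential partner-selection game posed in [1] in its symmetric mean-field form. For long-lived users with large endowments, all stationary equilibria have the same limiting bids, the same squared Airy law of balances, and the same leading loss of order $\epsilon^{2/3}$. That loss depends on the payment rule only through the second moment of the price. Among the weighted-price rules considered, the first-price auction is the unique minimizer.

## APPENDIX: PROOF OF THEOREM 1

Balances are in tokens here. Let $\mathcal M$ be the set of laws on the nonnegative integers with mean at most $m$. It is convex and compact in $\ell^1$. For each balance $w$, let $\mathcal S_w$ be the set of measurable maps from values to probability vectors on $\{0,\ldots,w\}$, with the weak-* topology of $L^\infty(dF)$. The product $\mathcal S=\prod_w\mathcal S_w$ is convex, compact, and metrizable.

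The bid law depends continuously, in total variation, on $(\mu,\varphi)\in\mathcal M\times\mathcal S$. Hence the winning probability and transition law for each balance and bid are continuous in $(\mu,\varphi)$. So is the law $\mu'$ of balances after one stage of play, exit, and entry. Payments conserve tokens, and therefore
$$\operatorname{mean}(\mu')=(1-\epsilon)\operatorname{mean}(\mu)+\epsilon m\le m. \tag{13}$$

The optimal lifetime payoff from each balance is a uniform limit of finite-horizon values, so it too is continuous in $(\mu,\varphi)$. For each $w$, the right side of the Bellman equation is then a jointly continuous function on $\mathcal M\times\mathcal S\times\mathcal S_w$ that is affine in its last argument.

Let $\mathrm{BR}(\mu,\varphi)$ be the set of strategies that maximize this function at every $w$. It is nonempty and convex, and the correspondence has a closed graph. By discounted dynamic programming, its members are optimal among all strategies.

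The Kakutani–Fan–Glicksberg theorem [20] states that a closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Apply it to
$$(\mu,\varphi)\mapsto\{\mu'\}\times\mathrm{BR}(\mu,\varphi).$$
At a fixed point, (13) forces $\operatorname{mean}(\mu)=m$. The fixed point is therefore a stationary equilibrium. ∎
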